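# Gardner's volume as a sharp lower bound for regular ensembles of correlated patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of interactions which store $p=\alpha N$ patterns with stability $\kappa\ge0$ is studied when the patterns are correlated with one another. The sites are independent and identically distributed. The joint law of the $p$ bits at a site is arbitrary, apart from a fourth-moment bound on linear forms and the concentration of quadratic forms. It is proved that, at all but a vanishing fraction of the sites, the volume (to exponential order) and the capacity are at least those of independent unbiased patterns, which are therefore the worst case. For patterns with a common magnetisation, Gardner's formula for biased patterns is a lower bound at typical sites. The capacity at typical sites is strictly larger than Gardner's whenever the correlation matrix differs from the identity by order $p$ in trace norm. Without the moment conditions, storage can fail at every $\alpha>0$.

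## 1. Introduction

Gardner (1988) calculated the volume of interactions which store a set of random patterns. She found that a common magnetisation raises the capacity, and attributed this to the correlation it produces between the constraints. All the bits in her ensemble are nevertheless independent. This paper asks whether her principle holds for general correlations between patterns.

For independent unbiased patterns the volume formula was proved by Shcherbina and Tirozzi (2003), and Stojnic (2013) treated the capacity by Gaussian comparison. There are replica calculations for dependent patterns (Engel 1990, Tarkowski and Lewenstein 1993, Wakhloo *et al* 2023) and rigorous bounds for Markov patterns stored by the Hebb rule (Löwe 1998). No general comparison with independent patterns appears to have been given.

The sign of the effect is not evident. Two similar patterns are easier to store at a site where they agree and harder at a site where they differ. Indeed, the capacity of a perceptron can fall below 2 when its outputs conflict with the correlations of its inputs (López *et al* 1995).

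The network considered here has $N+1$ sites. The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are independent copies of a random vector $\xi\in\{\pm1\}^p$, whose law may depend on $N$, and $p/N\to\alpha>0$. Let $V_i$ be the fraction of the sphere $\sum_{j\ne i}J_{ij}^2=N$ on which
$$\xi_i^\mu N^{-1/2}\sum_{j\ne i}J_{ij}\xi_j^\mu>\kappa\qquad \mu=1,\dots,p. \tag{1}$$

If $K=\mathbb E\,\xi\xi^T$ has rank $d$, we can write
$$\xi^\mu=v_\mu\cdot w\qquad \mathbb E\,ww^T=I \tag{2}$$
where the $v_\mu$ are unit vectors in $\mathbb R^d$ with Gram matrix $K$. The ensemble is called *regular* if, for some $L$ independent of $N$,
$$\mathbb E(u\cdot w)^4\le L|u|^4\quad\text{for all }u\in\mathbb R^d \tag{3}$$
and if, for symmetric matrices $A$ and the operator norm,
$$\sup_{\|A\|\le1}\mathbb E\,|w\cdot Aw-\operatorname{tr}A|=o(p). \tag{4}$$
Condition (4) is the usual hypothesis for the Marchenko–Pastur law (Bai and Zhou 2008). No bound is imposed on the eigenvalues of $K$ or on the signs of its entries.

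Throughout, either $m=0$ and nothing is assumed about the means, or $0<|m|<1$ and $\mathbb E\xi^\mu=m$ for every $\mu$. Put $\sigma^2=1-m^2$ and $R_{\mu\nu}=(K_{\mu\nu}-m^2)/\sigma^2$. As in (2), write
$$\xi^\mu=m+\sigma\,\bar v_\mu\cdot\bar w\qquad\mathbb E\,\bar w\bar w^T=I \tag{5}$$
in dimension $\operatorname{rank}R$, where the unit vectors $\bar v_\mu$ have Gram matrix $R$. Site $i$ is called *$\delta$-typical* if
$$|\bar w_i|^2\le(1+\delta)p\qquad\text{and, when }m\neq0,\qquad\Big|\frac1p\sum_\mu\xi_i^\mu-m\Big|\le\delta. \tag{6}$$
In a regular ensemble the first condition holds with probability tending to one (§ 4).

Gardner's expressions are as follows. Let $G$ be a standard normal variable, let $H(x)=\mathbb P(G>x)$, and put
$$\gamma_q(k)=-(1-q)\,\mathbb E\ln H\Big(\frac{k+\sqrt q\,G}{\sqrt{1-q}}\Big)\qquad \gamma_1(k)=\tfrac12\mathbb E(k+G)_+^2$$
$$\Gamma(q,\kappa)=\min_M\Big[\frac{1+m}2\gamma_q(k_+)+\frac{1-m}2\gamma_q(k_-)\Big]\qquad k_\pm=\frac{\kappa\mp mM}{\sigma}. \tag{7}$$
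Her entropy and capacity are
$$s(\alpha,m,\kappa)=\inf_{0\le q<1}\Big[\frac{q/2-\alpha\Gamma(q,\kappa)}{1-q}+\tfrac12\ln(1-q)\Big]\qquad\alpha_c(m,\kappa)=\frac1{2\Gamma(1,\kappa)}. \tag{8}$$

**Theorem 1.** *Let the ensemble be regular, $\kappa\ge0$ and $\alpha<\alpha_c(m,\kappa)$. For every $\varepsilon>0$ there are $\delta,c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$ every $\delta$-typical site satisfies*
$$N^{-1}\ln V_i\ge s(\alpha,m,\kappa)-\varepsilon .$$

**Theorem 2.** *For every $\kappa\ge0$ and $\Delta_0>0$ there is $\alpha'>\alpha_c(m,\kappa)$, depending only on $m,\kappa,\Delta_0$, with the following property. Let the ensemble be regular, with $\operatorname{tr}|R-I|\ge2\Delta_0p$ and $\alpha<\alpha'$. Then there are $\delta,c,C>0$ such that, for large $N$, with probability at least $1-e^{-cN}$ every $\delta$-typical site has $V_i\ge e^{-CN}$.*

For $m=0$, theorem 1 cannot be improved. Shcherbina and Tirozzi (2003, theorem 3) showed that, for independent unbiased patterns, $N^{-1}\ln V_i$ tends in probability to $s(\alpha,0,\kappa)$ below $\alpha_c(0,\kappa)$ and to $-\infty$ above it. In particular, $\alpha=2$ is the smallest capacity at typical sites of any regular ensemble at $\kappa=0$.

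In § 2, a quenched correlation inequality for Gaussian half-spaces is proved. Its case $q=0$, with equal thresholds, is essentially the inequality with which Mulgund (2026) settled the weak simplex conjecture, building on the centred correlation inequalities of Nakamura and Tsuji (2025) and Milman *et al* (2026). The storage problem requires every $q<1$. The proof uses martingale embeddings in the manner of Eldan *et al* (2020); related martingales are applied to correlation inequalities in arXiv:2612.29273.

In § 3, the volume is bounded in terms of this Gaussian problem by a cavity argument (compare Mézard 1989) along an adaptively chosen path (compare Barbier and Macris 2019). The theorems are deduced in § 4, where examples are also given. Two auxiliary estimates are proved in the appendix.

## 2. An inequality for correlated Gaussian constraints

For a closed convex set $\Omega$ and $0\le q<1$, define
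$$\Phi_q(\Omega)=-\mathbb E_g\ln\mathbb P_z\big(\sqrt q\,g+\sqrt{1-q}\,z\in\Omega\big) \tag{9}$$
where $g$ and $z$ are independent standard Gaussian vectors. This quantity decreases as $\Omega$ grows and is additive over Cartesian products. For a half-line, $(1-q)\Phi_q([k,\infty))=\gamma_q(k)$.

The elementary bounds
$$\tfrac12x_+^2\le-\ln H(x)\le\tfrac12x_+^2+C(1+x_+) \tag{10}$$
show that $\gamma_q(k)$ is continuous on $[0,1]\times\mathbb R$ and is at least $k_+^2/2$. It is convex in $k$, so $\gamma_q'$ is locally bounded, uniformly in $q$. It follows that $\Gamma$ is continuous and that, for $m\ne0$ and bounded $\kappa$, the minimising $M$ in (7) is bounded uniformly in $q$.

**Proposition 1.** *Let $a_1,\dots,a_p$ be unit vectors, $\Omega=\{x:a_\mu\cdot x\ge k_\mu\text{ for all }\mu\}$ and $\tau_\mu=\gamma_q'(k_\mu)$. Suppose that $x_0$ satisfies $a_\mu\cdot x_0=\tau_\mu$ for all $\mu$. Then*
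$$(1-q)\Phi_q(\Omega)\le\sum_\mu\gamma_q(k_\mu)+\tfrac12\Big(|x_0|^2-\sum_\mu\tau_\mu^2\Big). \tag{11}$$
*If also $q\ge\frac12$, $|k_\mu|\le\bar k$, and the Gram matrix $R$ of the $a_\mu$ has $\operatorname{tr}|R-I|\ge2\Delta_0p$, then $\eta p$ may be subtracted from the right-hand side, where $\eta=\eta(\bar k,\Delta_0)>0$.*

*Proof.* Consider first one constraint, with threshold $k$. Put $\ell(t)=1-\max(t,q)$ and
$$u(t,x)=\begin{cases}-\ln H\big((k-x)/\sqrt{1-t}\big)&q\le t<1\\ \mathbb E\,u(q,x+\sqrt{q-t}\,G)&0\le t<q.\end{cases}$$
Then $\partial_tu+\frac12(u''+\dot\ell\,u'^2)=0$ for $t\ne q$.

For $t\ge q$, the quantities $x-\ell u'$ and $\ell(1-\ell u'')$ are the mean and variance of a normal variable of mean $x$ and variance $\ell$, conditioned to exceed $k$. Since $H$ is strictly log-concave, $0<\ell u''<1$, and $x\mapsto x-\ell u'$ is an increasing diffeomorphism of $\mathbb R$ onto $(k,\infty)$. Averaging preserves both properties, so they also hold for $t<q$.

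For $z>k$ define
$$U(t,z)=\max_x\big[u(t,x)-(x-z)^2/2\ell\big]\ge0 .$$
The maximum is attained where $z=x-\ell u'$. With $f(\lambda)=\lambda/(1+\lambda)$, differentiation gives
$$U''>0\qquad f(\ell U'')=\ell u''\qquad\ell\,\partial_tU=-\tfrac12f(\ell U''). \tag{12}$$
Moreover $U\to\infty$ as $z\downarrow k$, because $u-(k-x)^2/2\ell\to\infty$ as $x\to-\infty$. This divergence is uniform in $t\le q$, since there $u(t,\cdot)\ge u(q,\cdot)$ by Jensen's inequality.

At $t=0$ we have $\ell u=\gamma_q(k-x)$. Taking $x=0$ shows that $\tau=\gamma_q'(k)$ exceeds $k$ and that
$$(1-q)\,U(0,\tau)=\gamma_q(k)-\tfrac12\tau^2. \tag{13}$$

Now let $W(t,z)=\sum_\mu U_\mu(t,a_\mu\cdot z)$ on the interior of $\Omega$, which contains $x_0$. Put
$$\lambda_\mu=\ell U_\mu''\qquad Q=\ell\nabla^2W=\sum_\mu\lambda_\mu a_\mu a_\mu^T\qquad D=\sum_\mu f(\lambda_\mu)-\operatorname{tr}f(Q).$$
For any positive semidefinite $Q$ and unit vector $a$, the Sherman–Morrison formula with $A=(I+Q)^{-1}$ gives
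$$\operatorname{tr}f(Q+\lambda aa^T)-\operatorname{tr}f(Q)=\frac{\lambda\,a\cdot A^2a}{1+\lambda\,a\cdot Aa}\le f(\lambda). \tag{14}$$
Hence $D\ge0$, and by (12)
$$\ell\,\partial_tW+\tfrac12\operatorname{tr}f(Q)=-\tfrac12D\le0. \tag{15}$$

Let $B_t$ be a standard Brownian motion. For $q\le t<1$ put
$$\bar u(t,x)=\min_z\big[W(t,z)+|x-z|^2/2\ell\big].$$
The minimiser is unique and interior. Thus $\bar u$ is smooth, with $\ell\nabla^2\bar u=f(Q)$ and $\partial_t\bar u=\partial_tW+\frac12|\nabla\bar u|^2$. By (15),
$$\partial_t\bar u+\tfrac12\Delta\bar u-\tfrac12|\nabla\bar u|^2\le0,$$
so $\exp(-\bar u(t,B_t))$ is a bounded submartingale. Since $\bar u\ge\operatorname{dist}(x,\Omega)^2/2\ell$, its limit as $t\to1$ is at most the indicator of $B_1\in\Omega$. Therefore
$$\Phi_q(\Omega)\le\mathbb E\,\bar u(q,B_q). \tag{16}$$

For $t\le q$, solve $\mathrm dZ_t=(I+Q(t,Z_t))^{-1}\mathrm dB_t$ with $Z_0=x_0$, and put
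$$Y_t=(1-q)W(t,Z_t)+\tfrac12|Z_t-B_t|^2+\tfrac12\int_0^tD\,\mathrm dt'.$$
Because $AQA+(I-A)^2=f(Q)$, Itô's formula and (15) show that $Y$ is a non-negative local martingale for as long as $Z$ is defined. It is therefore almost surely bounded. This confines $Z$ to a compact subset of the interior of $\Omega$, so the solution exists up to time $q$, and $\mathbb EY_q\le Y_0$.

Using $z=Z_q$ in the definition of $\bar u(q,B_q)$, we obtain from (16)
$$(1-q)\Phi_q(\Omega)\le Y_0-\tfrac12\,\mathbb E\int_0^qD\,\mathrm dt. \tag{17}$$
By (13), $Y_0$ is the right-hand side of (11). The last term is estimated in the appendix, which proves the second assertion. ∎

## 3. A lower bound on the fractional volume

Fix a site $i$, condition on $\xi_i=y$, and label the other sites $1,\dots,N$. Put $\hat w_j=w_j/\sqrt N$ and $XJ=\sum_jJ_j\hat w_j$. The left-hand side of (1) is then $y_\mu v_\mu\cdot XJ$. Define
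$$\Omega_y(\kappa)=\{x\in\mathbb R^d:y_\mu v_\mu\cdot x\ge\kappa\text{ for all }\mu\}$$
$$S(\Omega)=\inf_{0\le q<1}\Big[\frac q{2(1-q)}+\tfrac12\ln(1-q)-\frac{\Phi_q(\Omega)}N\Big]. \tag{18}$$

**Proposition 2.** *Let the ensemble be regular, and fix $\kappa_1>\kappa\ge0$, $s_0\in\mathbb R$ and $\varepsilon>0$. There is $c>0$ such that, for large $N$ and every $y$ with $S(\Omega_y(\kappa_1))\ge s_0$, the bound $V_i\ge e^{N(s_0-\varepsilon)}$ holds with conditional probability at least $1-e^{-cN}$.*

All estimates in this section are uniform in $y$. The constraints are first softened. With $\Omega=\Omega_y(\kappa_1)$ and $\Lambda>0$, let
$$\varphi(x)=\Lambda\min_z\big[\tfrac12|x-z|^2+\sqrt N\operatorname{dist}(z,\Omega)\big].$$
This is a convex function whose gradient is $\Lambda$-Lipschitz and bounded by $\Lambda\sqrt N$. It increases with the distance to $\Omega$, and equals $\frac12\Lambda\operatorname{dist}(x,\Omega)^2$ when that distance is at most $\sqrt N$. For $\lambda>0$ put
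$$\pi(\mathrm dJ)=(2\pi e)^{-1/2}e^{-\lambda(J^2-1)/2}\mathrm dJ\qquad\mathcal Z(\lambda)=\int e^{-\varphi(XJ)}\prod_{j=1}^N\pi(\mathrm dJ_j).$$

**Lemma 1.** *Under the hypotheses of proposition 2, for fixed $\Lambda,\lambda,\theta>0$ and large $N$, $\ln\mathcal Z(\lambda)\ge N(s_0-\theta)$ with probability at least $1-e^{-cN}$.*

*Proof.* Define
$$F_{n,b}(x)=-\ln\int\mathbb E_z\exp\Big[-\varphi\Big(x+\sqrt b\,z+\sum_{j\le n}J_j\hat w_j\Big)\Big]\prod_{j\le n}\pi(\mathrm dJ_j)$$
and $\Psi(n,a,b)=\mathbb EF_{n,b}(\sqrt a\,g)$, where the expectation includes the sites. The function $F=F_{n,b}$ is convex by Prékopa's theorem and is smooth for $b>0$. It inherits the bounds $\nabla^2F\preceq\Lambda I$ and $|\nabla F|\le\Lambda\sqrt N$. The heat equation gives
$$\partial_a\Psi=\tfrac12N\chi\qquad\partial_b\Psi=\tfrac12N(\chi-r) \tag{19}$$
where $\chi=\mathbb E\Delta F(\sqrt a\,g)/N$ and $r=\mathbb E|\nabla F(\sqrt a\,g)|^2/N$ are bounded.

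*Fluctuations.* Fix $x$. Let $F^{(j)}$ be $F$ with site $j$ omitted, and put
$$h=\hat w_j\cdot\nabla F^{(j)}(x)\qquad T_j=F(x)-F^{(j)}(x)+\ln\pi(\mathbb R).$$
The increment $F^{(j)}(x+J\hat w_j)-F^{(j)}(x)$ lies between $Jh$ and $Jh+\frac12\Lambda J^2|\hat w_j|^2$. Integration over $J$ gives
$$-h^2/2\lambda\le T_j\le\tfrac12\ln(1+\Lambda|\hat w_j|^2/\lambda). \tag{20}$$
By (2) and (3), $T_j^2$ and $e^{2T_j}$ have bounded means, conditionally on the other sites.

Let $\mathbb E_j$ denote conditioning on the first $j$ sites. The martingale differences of $F(x)$ are $d_j=(\mathbb E_j-\mathbb E_{j-1})T_j$. They therefore satisfy $\mathbb Ed_j^2\le C$ and $\mathbb E_{j-1}e^{td_j}\le1+Ct^2$ for $0\le t\le1$. Hence
$$\operatorname{Var}F(x)=O(N)\qquad\mathbb P\big(F(x)>\mathbb EF(x)+\tfrac12\theta N\big)\le e^{-cN}. \tag{21}$$

*The Laplacian.* Fix a small $\zeta>0$ and let $a,b\in[\zeta,2]$. The following estimates are uniform in $n,a,b$. By (21) and the Gaussian Poincaré inequality, $\operatorname{Var}F(tg)=O(N)$ for bounded $t$. The second derivative of $F(tg)$ in $t$ lies in $[0,\Lambda|g|^2]$. A difference quotient with step $N^{-1/4}$ then shows that $g\cdot\nabla F(\sqrt a\,g)$ has variance $O(N^{3/2})$.

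Gaussian integration by parts gives, with all derivatives evaluated at $\sqrt a\,g$,
$$\mathbb E\big(g\cdot\nabla F-\sqrt a\,\Delta F\big)^2=\mathbb E|\nabla F|^2+a\,\mathbb E\operatorname{tr}[(\nabla^2F)^2]=O(N).$$
Thus $\Delta F(\sqrt a\,g)/N-\chi\to0$ in mean square.

*Adding a site.* Let $x=\sqrt a\,g$ and $\hat w=\hat w_{n+1}$. By (4), $\hat w\cdot\nabla^2F(x)\hat w-\chi\to0$ in probability. Given the sites, the law of $x+t\hat w$ has a density with respect to that of $x$ whose second moment is $\exp(t^2|\hat w|^2/a)$. Also (3) gives $\mathbb E|w|^4\le Ld^2$, so $|\hat w|^2$ is bounded in mean square. The Schwarz inequality and uniform integrability now give, uniformly for bounded $t$,
$$\mathbb E\,|\hat w\cdot\nabla^2F(x+t\hat w)\hat w-\chi|\to0 .$$
With $h=\hat w\cdot\nabla F(x)$, Taylor's formula shows that
$$F(x+J\hat w)-F(x)-Jh-\tfrac12\chi J^2\to0$$
in probability, uniformly for bounded $J$.

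This expansion may be inserted in the integral over $J=J_{n+1}$. Large $|J|$ is controlled by $F(x+J\hat w)-F(x)\ge Jh$, and (20) allows expectations to be taken. Since $\mathbb Eh^2=r$,
$$\Psi(n+1,a,b)-\Psi(n,a,b)=\tfrac12\Big[1-\lambda+\ln(\lambda+\chi)-\frac r{\lambda+\chi}\Big]+o(1). \tag{22}$$

*Replacing sites by Gaussian fields.* Choose $\beta\in(0,1]$ with $r\beta^2=1-\beta$. For $t>0$ we have $\ln t\le\beta t-1-\ln\beta$ and $-1/t\le\beta^2t-2\beta$. Taking $t=\lambda+\chi$ bounds (22) by $\frac12(\chi-\ln\beta-2r\beta)+o(1)$.

Now increase $a$ by $(1-\beta)/N$ and $b$ by $\beta/N$. Along this step $\nabla F(\sqrt a\,g)$ changes by $O(1)$ in mean square. For $a$ this follows from the Lipschitz bound. For $b$, note that $\nabla F_{n,b+t}(x)$ is the average of $\nabla F_{n,b}(x+\sqrt t\,z)$ under a tilted Gaussian measure. For $t\le1/N$, integration by parts in that measure gives $\langle|z|^2\rangle\le d+\Lambda\langle|z|\rangle$, so $\sqrt t\,\langle|z|\rangle=O(1)$.

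Consequently $r$ and $\chi=\mathbb E\,g\cdot\nabla F/(N\sqrt a)$ change by $o(1)$. By (19), $\Psi$ changes by $\frac12(\chi-\beta r)+o(1)$. Hence
$$\Psi(n+1,a,b)\le\Psi\Big(n,a+\frac{1-\beta}N,b+\frac\beta N\Big)-\tfrac12\ln\beta-\frac{1-\beta}{2\beta}+o(1). \tag{23}$$

Apply (23) $N$ times, starting from $\Psi(N,\zeta,\zeta)$, and let $1-q$ be the average of the values of $\beta$ used. The function $-\frac12\ln\beta-(1-\beta)/2\beta$ is concave on $(0,1]$. Jensen's inequality and (19) give
$$\Psi(N,0,0)\le\Psi(0,q,1-q)-N\Big[\tfrac12\ln(1-q)+\frac q{2(1-q)}\Big]+C\zeta N+o(N)$$
with $C$ independent of $\zeta$. Since $\varphi$ vanishes on $\Omega$, we have $\Psi(0,q,1-q)\le\Phi_q(\Omega)$. Thus $\mathbb E\ln\mathcal Z\ge N(s_0-C\zeta-o(1))$. Taking $\zeta$ small and using (21) proves the lemma. ∎

The next lemma, proved in the appendix, allows approximate solutions to be corrected.

**Lemma 2.** *Under (3), there is $C_0=C_0(L,\alpha)$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. For every $x\in\mathbb R^d$ there is $J$ with $|J|\le C_0|x|$ and $|v_\mu\cdot(XJ-x)|\le C_0|x|/\sqrt N$ for all $\mu$.*

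*Proof of proposition 2.* Fix a small $\theta>0$. Choose $\Lambda$ and $\lambda_1$ so that $\Lambda\theta^2/2$ and $\theta(\lambda_1-1)/2$ both exceed $|s_0|+4$. The function $\ln\mathcal Z(\lambda)-\lambda N/2$ is decreasing. By applying lemma 1 with $\theta/2$ on a finite grid, we may therefore assume that $\ln\mathcal Z(\lambda)\ge N(s_0-\theta)$ throughout $[\theta,\lambda_1]$.

Let $\rho(\lambda)$ be the mean of $|J|^2/N$ under the probability measure normalised by $\mathcal Z(\lambda)$. It is continuous and decreasing, and $(\ln\mathcal Z)'=N(1-\rho)/2$. Since $\mathcal Z(1)\le1$, the choice of $\lambda_1$ forces $\rho(\lambda_1)\le1+\theta$. Take the least $\lambda\in[\theta,\lambda_1]$ with $\rho(\lambda)\le1+\theta$. Then either $\lambda=\theta$ or $\rho=1+\theta$.

The variance inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}|J|^2\le4N\rho/\lambda$. Thus at least half of the measure lies where $\big||J|^2-N\rho\big|\le\theta N$. There, in either case, $|J|^2\le(1+2\theta)N$ and $-\lambda(|J|^2-N)\le\theta N$.

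A ball of radius $t\sqrt N$ has volume at most $(2\pi e)^{N/2}t^N$. By the choice of $\Lambda$, points with $\operatorname{dist}(XJ,\Omega)>\theta\sqrt N$ therefore contribute negligibly to this part of $\mathcal Z$. It follows that the set
$$\mathcal A=\{J:|J|\le(1+\theta)\sqrt N,\ \operatorname{dist}(XJ,\Omega)\le\theta\sqrt N\}$$
satisfies
$$\operatorname{vol}\mathcal A\ge(2\pi e)^{N/2}e^{N(s_0-2\theta)}. \tag{24}$$

By lemma 2, each $J\in\mathcal A$ is within $C_0\theta\sqrt N$ of a point $J'$ whose stabilities $y_\mu v_\mu\cdot XJ'$ are all at least $\kappa_1-C_0\theta$. Put $\theta'=(C_0+1)\theta+\theta^{1/4}$ and
$$\mathcal D=\{x\in\mathbb R^N:|x|\le\theta^{1/4}\sqrt N,\ |v_\mu\cdot Xx|\le\theta^{1/4}\text{ for all }\mu\}.$$
Then $J'+\mathcal D$ lies in the set $\mathcal A'$ of points with norm at most $(1+\theta')\sqrt N$ and all stabilities at least $\kappa_1-\theta'$.

For a standard Gaussian $z\in\mathbb R^N$, each $v_\mu\cdot Xz=N^{-1/2}\sum_j\xi_j^\mu z_j$ is standard normal. A symmetric convex set and a symmetric slab are non-negatively correlated under Gaussian measure (Khatri 1967, Šidák 1967). Together with the symmetry of $\mathcal D$, this gives
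$$\mathbb P(J+\sqrt\theta\,z\in\mathcal A')\ge e^{-|J-J'|^2/2\theta}\,\mathbb P(\sqrt\theta\,z\in\mathcal D)\ge\tfrac12e^{-C_0^2\theta N/2}\big(1-2H(\theta^{-1/4})\big)^p .$$
Integration over $J\in\mathcal A$ shows that $\operatorname{vol}\mathcal A'/\operatorname{vol}\mathcal A$ is at least the last expression.

Finally, if $(\kappa_1-\theta')/(1+\theta')>\kappa$, the radial projection of $\mathcal A'$ onto the sphere consists of solutions of (1). Hence
$$V_i\ge(2\pi e)^{-N/2}(1+\theta')^{-N}\operatorname{vol}\mathcal A'.$$
Since $C_0$ does not depend on $\theta$, the proposition follows from (24) for small enough $\theta$. ∎

## 4. Correlated patterns

The point $x_0$ in proposition 1 is supplied by the site itself. This is where it matters that the outputs have the same law as the inputs.

Let site $i$ be $\delta$-typical, let $y=\xi_i$, and take $\kappa<\kappa_1<\kappa_2\le\kappa+1$. Suppose first that $m=0$. The vectors $a_\mu=y_\mu v_\mu$ satisfy $a_\mu\cdot w_i=y_\mu^2=1$. With $\tau=\gamma_q'(\kappa_2)$ we may therefore apply proposition 1 to $\Omega_y(\kappa_2)\subset\Omega_y(\kappa_1)$, taking $x_0=\tau w_i$. By (6), the correction term in (11) is at most $\frac12\delta\tau^2p$.

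Now let $m\ne0$. The value of $\Phi_q(\Omega_y)$ depends on the $v_\mu$ only through their Gram matrix, so they may be replaced by $(\sigma\bar v_\mu,m)$. Let $M$ and $k_\pm$ attain the minimum in $\Gamma(q,\kappa_2)$, and put $\zeta=\kappa_2-\kappa_1$. Then $\Omega_y(\kappa_1)$ contains
$$\{x:y_\mu\bar v_\mu\cdot x\ge k_{y_\mu}\text{ for all }\mu\}\times[M-\zeta,M+\zeta].$$
Bounding the Gaussian density from below shows that the interval contributes $O(1)$ to $(1-q)\Phi_q$, uniformly in $q$.

For the first factor, put $\tau_\pm=\gamma_q'(k_\pm)$. Stationarity in $M$ reads $(1+m)\tau_+=(1-m)\tau_-$, so $\tau_\pm=\tau(1\mp m)/\sigma$ for a bounded $\tau$. By (5), $x_0=\tau\bar w_i$ satisfies
$$y_\mu\bar v_\mu\cdot x_0=\tau(1-my_\mu)/\sigma=\tau_{y_\mu}.$$
By (6), $|x_0|^2\le\tau^2p(1+\delta)$ and $\sum_\mu\tau_{y_\mu}^2\ge\tau^2p(1-2\delta/\sigma^2)$.

In both cases proposition 1 gives, uniformly in $q$,
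$$(1-q)\Phi_q(\Omega_y(\kappa_1))\le p\,\big[\Gamma(q,\kappa_2)+C\delta+o(1)\big] \tag{25}$$
with $C$ independent of $\delta$.

*Proof of theorem 1.* For $\alpha<\alpha_c$, the numerator $q/2-\alpha\Gamma$ in (8) is positive at $q=1$. The bracket in (8) therefore tends to $+\infty$ as $q\to1$, uniformly under small perturbations of the numerator. By continuity, (18) and (25) give $S(\Omega_y(\kappa_1))\ge s-\varepsilon/2$ when $\kappa_2-\kappa$ and $\delta$ are small and $N$ is large. Apply proposition 2 with $\varepsilon/2$ and sum the failure probabilities over the sites. ∎

*Proof of theorem 2.* The signs $y_\mu$ do not change the spectrum of the Gram matrix $R$. Hence, for $q\ge\frac12$, a constant $\eta(m,\kappa,\Delta_0)>0$ may be subtracted inside the bracket of (25). We may assume $\eta<\Gamma(1,\kappa)$. If
$$\alpha<\alpha'=\frac1{2(\Gamma(1,\kappa)-\eta)},$$
the numerator is again positive near $q=1$ for small $\kappa_2-\kappa$ and $\delta$. Thus $S(\Omega_y(\kappa_1))$ is bounded below by a constant, and proposition 2 applies as before. ∎

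It remains to see which sites are typical. The coordinates of $w$, together with at most one further function $w_*$, form an orthonormal basis of the span of $1,\xi^1,\dots,\xi^p$ in $L^2$. Hence $|\bar w|^2\le|w|^2+w_*^2$ with $\mathbb Ew_*^2\le1$. By (4) with $A=I$, the first condition in (6) holds with probability tending to one. The second does so whenever $\sum_{\mu\nu}R_{\mu\nu}=o(p^2)$, by Chebyshev's inequality.

In the following two classes, with high probability, every site is typical.

(a) *Families.* The patterns form independent families. The law of each family is taken from a fixed finite list of arbitrary laws.

(b) *Trees.* The patterns are any $p$ vertices of a finite tree. The root is unbiased, and each other vertex equals its parent times an independent sign of mean $r_k$, where $|r_k|\le r<1$ for a fixed $r$. This includes symmetric Markov chains and hierarchies of any depth.

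In both cases $\xi$ is an affine function of uniformly bounded vectors $e_1,e_2,\dots$, each of which has mean zero and identity covariance given its predecessors. In (a) these are the centred and whitened families. In (b) they are $(\xi^k-r_k\xi^{\mathrm{parent}(k)})/(1-r_k^2)^{1/2}$. With $e_0=1$, a centred quadratic form in these variables is the sum of the martingale differences
$$e_k\cdot A_{kk}e_k-\operatorname{tr}A_{kk}+2e_k\cdot\sum_{l<k}A_{kl}e_l .$$
Burkholder's inequality $\|\sum d_k\|_4^2\le C\sum\|d_k\|_4^2$, applied to the outer and inner sums, yields
$$\mathbb E|w\cdot Aw-\operatorname{tr}A|^4\le C(\operatorname{tr}A^2)^2,$$
and the same for $\bar w$. This implies (3) and (4), and shows that the first condition in (6) fails with probability $O(p^{-2})$. The second condition arises only in (a), where Hoeffding's inequality applies.

For these ensembles, therefore, all the patterns can be made fixed points of the whole network with probability $1-O(1/N)$ whenever $\alpha<\alpha_c(m,\kappa)$. Theorem 2 gives a strictly larger range if there are order $p$ disjoint pairs with $|R_{\mu\nu}|$ bounded away from zero, since $\operatorname{tr}|R-I|\ge2\sum_{\rm pairs}|R_{\mu\nu}|$.

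Some regularity is necessary. Let $\xi$ be a uniformly chosen row of a $p\times p$ Hadamard matrix. Then $K=I$, and every site is typical with $m=0$. With probability tending to $e^{-1/\alpha}$, the row $\xi_i$ occurs at no other site. The left-hand sides of (1) then sum to zero for every $J$, so $V_i=0$. A positive fraction of the sites thus fail, however small $\alpha$ is.

## 5. Conclusions

For independent, identically distributed sites and $\kappa\ge0$, correlations between patterns which satisfy (3) and (4) cannot reduce the volume exponent or the capacity at typical sites below Gardner's values. Correlations of order $p$ in trace norm raise the capacity strictly. The reason is that the only possible loss in (11) is measured by $|\bar w_i|^2-p$, and in an autoassociative network this has non-positive mean.

The bound is attained for $m=0$. For $m\ne0$ it equals Gardner's replica result for independent biased patterns, but the matching upper bound has not been proved here.

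Gardner also found that magnetisation lowers the information capacity from two bits per coupling. It would be interesting to know whether this too holds for all regular ensembles. That would require an upper bound on the capacity in terms of the entropy of $\xi$.

## Appendix

*The strict part of proposition 1.* Let $q\ge\frac12$, $t\le\frac14$ and $|k|\le\bar k$. The function $\ell u(t,\cdot)$ is the convolution of $\ell u(q,\cdot)$ with a Gaussian of variance at least $\frac14$. By (10), $\ell u(q,x)\to\frac12(k-x)_+^2$ as $q\to1$. Hence $\ell u'$ and $\ell u''$ extend continuously to $q=1$, where still $0<\ell u''<1$.

By compactness, $\ell u''\in[\omega,1-\omega]$ for $|x|\le1$, with $\omega=\omega(\bar k)>0$. There is also $t_1(\bar k)\in(0,\frac14]$ such that, for $t\le t_1$, the image of $[-1,1]$ under $x-\ell u'$ contains $[\tau-\omega/2,\tau+\omega/2]$. By (12), for these $t$,
$$|a_\mu\cdot Z_t-\tau_\mu|\le\omega/2\quad\Longrightarrow\quad\omega\le f(\lambda_\mu)\le1-\omega. \tag{A1}$$

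Each $a_\mu\cdot Z_t$ has mean $\tau_\mu$ and variance at most $t$. Let $t\le t_2=\min(t_1,\omega^2\Delta_0/16)$. By the inequalities of Chebyshev and Markov, with probability at least $\frac12$ the hypothesis of (A1) fails for at most $\Delta_0p/2$ indices. Delete these indices. By (14), this does not increase $D$.

Let $R'$ be the remaining Gram matrix. Since $R-I$ has zero trace, $\operatorname{tr}(I-R)_+\ge\Delta_0p$. By interlacing, each deletion lowers this quantity by at most one, so $\operatorname{tr}(I-R')_+\ge\Delta_0p/2$.

Put $\Theta=\operatorname{diag}f(\lambda_\mu)$ and $E=\Theta^{1/2}(R'-I)\Theta^{1/2}$. The non-zero eigenvalues of $\sum\lambda_\mu a_\mu a_\mu^T$ are those of the matrix $(\lambda_\mu\lambda_\nu)^{1/2}R'_{\mu\nu}$. As $E$ has zero diagonal, it follows that
$$D\ge\operatorname{tr}(I-\Theta)\big[(I+E)^{-1}-I\big]=\operatorname{tr}(I-\Theta)E^2(I+E)^{-1}\ge\omega\operatorname{tr}E_-^2,$$
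where $E_-$ is the negative part of $E$. The min-max principle gives $\operatorname{tr}E_-\ge\omega\operatorname{tr}(I-R')_+$, so the Schwarz inequality gives $D\ge\omega^3\Delta_0^2p/4$. Substitution in (17) proves the assertion with $\eta=t_2\omega^3\Delta_0^2/16$. ∎

*Proof of lemma 2.* The argument combines the small-ball method of Mendelson (2015) with a walk of the type introduced by Lovett and Meka (2015).

Let $\mathcal P=\{x:|v_\mu\cdot x|\le1\text{ for all }\mu\}$, with support function $h_{\mathcal P}$. By separation, it suffices to show that $|X^Tu|+h_{\mathcal P}(u)/\sqrt N\ge1/C_0$ for every unit vector $u$. Only the set
$$\mathcal T=\{u:|u|=1,\ h_{\mathcal P}(u)\le\sqrt N/C_0\}$$
need be considered, and we may assume it is non-empty.

With $\psi(x)=\min(|x|,1)$, we have $|X^Tu|\ge N^{-1}\sum_j\psi(u\cdot w_j)$. By (3) and the Paley–Zygmund inequality, $\mathbb E\psi(u\cdot w)\ge c_0(L)>0$. Let $Y=\sum_j\epsilon_j\hat w_j$, with independent uniform signs $\epsilon_j$. Symmetrisation and contraction give, for every $t>1$,
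$$\mathbb E\sup_{u\in\mathcal T}\Big[\mathbb E\psi(u\cdot w)-\frac1N\sum_j\psi(u\cdot w_j)\Big]\le\frac2{\sqrt N}\mathbb E\sup_{u\in\mathcal T}u\cdot Y\le\frac{2t}{C_0}+\frac{2\,\mathbb E\operatorname{dist}(Y,t\mathcal P)}{\sqrt N}. \tag{A2}$$

To bound the distance, construct a walk $Y'$ from the origin. Call $\mu$ frozen once $|v_\mu\cdot Y'|\ge t-1$. At step $j$, let $\Pi_j$ be the projection orthogonal to all the frozen $v_\mu$. Add $\epsilon_j\Pi_j\hat w_j$ to $Y'$, unless $|v_\mu\cdot\Pi_j\hat w_j|>1$ for some $\mu$, in which case skip the step. The walk stays in $t\mathcal P$.

Each $v_\mu\cdot Y'$ is a martingale with final variance at most one. The expected number of frozen indices is therefore at most $p/(t-1)^2$. By (3), a step is skipped with probability at most $Lp/N^2$. Orthogonality of the increments gives
$$\mathbb E|Y-Y'|^2\le\frac1N\sum_j\Big[\mathbb E\operatorname{tr}(I-\Pi_j)+(\mathbb E|w|^4)^{1/2}(Lp/N^2)^{1/2}\Big]\le\frac p{(t-1)^2}+O(\sqrt N).$$

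Choose $t$, and then $C_0\ge3/c_0$, so that (A2) is at most $c_0/3$ for large $N$. Changing one $w_j$ changes the supremum by at most $1/N$. By the bounded differences inequality, the supremum is at most $2c_0/3$ with probability at least $1-e^{-cN}$. On this event $|X^Tu|\ge c_0/3\ge1/C_0$ throughout $\mathcal T$. ∎
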